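# Conflict-Free Strategy Templates for Stochastic Games: Parity Objectives Compose Completely up to Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Strategy templates* allow a controller to be assembled from parts built separately for each objective. The known templates can conflict even when the conjunction of the objectives is winnable from every vertex. We introduce *ledger templates*, which never conflict. A ledger is a counter and a table of numbers, updated along the play by a rule that refers to no other objective and solves no game. Ledgers are composed by adding their tables.

Consider any finite turn-based or concurrent stochastic game with finitely many parity objectives on its vertices. We prove that a strategy following the composed template almost surely either satisfies all objectives or reaches a vertex where their conjunction has value zero. Thus only safety has to be treated jointly. Given a set of prohibited actions, which does require solving the conjunction, the template wins almost surely wherever this is possible. In turn-based games, another such set makes it optimal. No prohibited actions are needed if all vertices have positive value, or if the controller may restart from a vertex of positive value.

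The guarantee survives finitely many changes of objectives, wrong transition probabilities with correct supports, and an unknown fault model (values are then taken in the game with faults). Ledgers use unbounded memory: $O(\log t)$ bits per entry after $t$ rounds.

**Keywords:** stochastic game, generalized parity game, strategy template, compositional synthesis, permissive controller, resiliency

## 1. Introduction

A controller for a cyber-physical system is often obtained as a winning strategy in a game on a graph. The opponent models the environment, and random transitions model uncertainty. The specification is usually a conjunction of requirements, which are written separately and may change after deployment. One would therefore like to build one module per requirement and combine the modules at runtime.

*Strategy templates* were designed for this purpose, but their composition is incomplete. Two templates may contradict each other although the two objectives are jointly winnable. There are two possible causes. The first is *safety*: a move that is harmless for each objective may make the conjunction unwinnable. The second is *liveness*: even when no move is fatal, the modules may disagree about what should happen in the long run.

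This work removes the second cause. Each objective charges a price for its requests, lowers the price after each response, and records the charges in its own table. The controller moves to where the sum of the tables is small. We show that no further coordination is needed for liveness.

### 1.1. Related Works

Anand, Nayak, and Schmuck [1] introduced winning strategy templates for deterministic parity games, and pointed out that their composition is incomplete. Phalakarn, Pruekprasert, and Hasuo [2] extended templates to almost-sure and positive winning in stochastic games. Their composition algorithms recompute from scratch after a conflict, and they name composition that preserves optimality as a challenge. They also extract strategies through edge weights that change during the play. That proposal is our starting point: in our templates, changing weights replace the liveness constraints altogether.

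Later work gives templates for concurrent safety, Büchi, and co-Büchi games, again with incomplete composition [3]. Other work gives permissive certificates for one quantitative parity objective [4], and runtime shields that add counters to a precomputed template [5].

Decoupled control has also been studied through schedulers. Auction-based scheduling [6] is sound but incomplete. The closest result to ours is by Avni et al. [7], who compose independent policies with a random scheduler and obtain completeness for parity objectives on strongly connected graphs. Their setting has no adversary and no random transitions. Their interface is also different: their agents propose moves, whereas our modules report numbers. Reinforcement learning for stochastic games [8] treats the specification as a whole. To our knowledge, no composition that is complete for liveness was known for parity objectives in two-player games, even deterministic ones.

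Several ingredients come from other areas. Our update is an on-policy form of real-time dynamic programming [9, 10], and charging costs to the sum of a table is a classical argument there [11]. Russell and Zimdars [12] observed that on-policy updates decompose over a sum of rewards. Discounting at accepting visits appears in [13]. Weighting entries by their rank, as in Lem. 10, comes from consensus theory [14]. Section 4.2 combines the fixed-point recursions of [15, 16] with the semi-algebraic method of [17].

### 1.2. Contributions

All games below are finite, and all objectives are parity objectives on the vertices of one common game. Prices follow a *suitable* schedule (Def. 4). Halving the price after each response is suitable for every game.

1. We define ledger templates, which are conflict-free and compose by addition. On a game with $n$ vertices and no self-loops, the expected total price paid by the greedy composed strategy is at most $n^2$ times the centralized optimum. Both are counted until a vertex of value zero is reached, and the optimum is taken at the worst initial vertex. The factor does not depend on the number of objectives. (Sect. 3)
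2. We prove that this optimum is finite, also in concurrent games. (Sect. 4)
3. We deduce the main result, Thm. 16: **a strategy following the composed template almost surely satisfies all objectives or reaches a vertex of value zero.** With jointly computed prohibited actions, this gives complete almost-sure winning templates, and optimal templates for turn-based games. With restarts from a vertex of positive value, nothing has to be precomputed. We also show that no additive scheme can dispense with prohibited actions in general. (Sect. 5)
4. We show that the templates are permissive, and we extend the main result to finitely many runtime changes, unknown fault models, and wrong probabilities with correct supports. For turn-based games, the controller need not even know the graph in advance. (Sect. 6)

## 2. Preliminaries

### 2.1. Stochastic Games

Let $\mathcal D(X)$ be the set of probability distributions on a finite set $X$. For $\pi\in\mathcal D(V)$ and $h:V\to\mathbb R$, we write $\langle\pi,h\rangle=\sum_w\pi(w)h(w)$. Inequalities between functions or vectors are pointwise.

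**Definition 1 (Stochastic Game).** A *stochastic game (SG)* $G=(V,A,B,\delta)$ has a finite set $V$ of $n$ vertices, non-empty finite action sets $A(v)$ and $B(v)$ for players Even and Odd, and transition probabilities $\delta(v,a,b)\in\mathcal D(V)$.

In round $t$, the players independently choose $a_t\in A(v_t)$ and $b_t\in B(v_t)$, and $v_{t+1}$ is drawn from $\delta(v_t,a_t,b_t)$. A *strategy* maps each history of vertices and past actions to a mixed action. We write $\sigma$ and $\tau$ for strategies of Even and Odd, and $\Pr_v^{\sigma,\tau}$ and $\mathbb E_v^{\sigma,\tau}$ for the induced probability and expectation. For a mixed action $x$, let $\delta(v,x,b)=\sum_a x(a)\delta(v,a,b)$.

An SG is *turn-based* if each vertex belongs to Even, Odd, or Random. At a vertex of Even or Odd, the owner chooses an out-going edge. At a vertex of Random, the successor is drawn from a fixed distribution. These are the games of [2], with arbitrary probabilities.

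We assume that there are **no self-loops**, i.e., $\delta(v,a,b)(v)=0$. This can always be arranged by recording $t \bmod 2$ in the vertex, which doubles $n$.

### 2.2. Winning Objectives

We use the temporal operators $\mathsf F$ (eventually) and $\mathsf{GF}$ (infinitely often).

**Definition 2 (Pair).** A *pair* $(R_i,S_i)$ consists of disjoint sets of vertices, called *requests* and *responses*. Its objective is $\varphi_i=(\mathsf{GF}R_i\Rightarrow\mathsf{GF}S_i)$. For a set $I$ of pairs, let $\varphi_I=\bigwedge_{i\in I}\varphi_i$.

A parity objective asks that the least priority seen infinitely often be even. It is a conjunction of pairs: for each odd $j$, the requests are the vertices of priority $j$, and the responses are those of smaller even priority. We therefore fix pairs $1,\dots,k$ and let $\varphi$ be their conjunction. This covers every finite conjunction of parity objectives.

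The *value* of a vertex is $\mathrm{val}(v)=\sup_\sigma\inf_\tau\Pr_v^{\sigma,\tau}[\varphi]$. A strategy is *optimal* if it attains the supremum, and *almost-sure winning* if it gives probability 1 against every $\tau$. Let $W_\square$ be the set of vertices with an almost-sure winning strategy, and let $W_\bigcirc$ be the set of vertices of value 0.

**Lemma 3.** *In a turn-based SG, Even has a pure finite-memory strategy $\sigma^*$ whose continuation after every history is optimal.*

*Proof.* In a finite turn-based stochastic parity game, Even has a pure memoryless strategy that is optimal from every vertex [18]. Apply this to the product of $G$ with a deterministic parity automaton for $\varphi$ whose states are all reachable. Since $\varphi$ is prefix-independent, every state of the automaton recognizes $\varphi$. So a product vertex $(v,q)$ has value $\mathrm{val}(v)$. ∎

### 2.3. Conflicts between Static Templates

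A template in the sense of [1, 2] consists of prohibited edges, live-groups, and co-live edges. We call such templates *static*. If a static template is conflict-free, it is followed by the strategy that cycles through the edges that are neither prohibited nor co-live.

**Example.** At vertex $s$, Odd moves to $o_1$ or $o_2$, and both lead to $u$. At $u$, Even moves to $e_1$ or $e_2$, and both lead back to $s$. Let $\varphi_j=(\mathsf{GF}e_j\Rightarrow\mathsf{GF}o_j)$ for $j=1,2$. Even wins $\varphi_1\wedge\varphi_2$ from every vertex by copying Odd. However, a strategy that cycles through a fixed set of edges at $u$ visits some $e_j$ infinitely often, and Odd defeats it by avoiding $o_j$. Hence no conflict-free static template is winning here, however it is computed.

## 3. Ledger Templates

### 3.1. Costs of Objectives

**Definition 4 (Schedule and Cost).** A *schedule* is a non-increasing function $\lambda:\mathbb N\to(0,1]$. It is *rapid* if $j^d\lambda(j)\to0$ for every $d$. It is *suitable* for $G$ if it is rapid, or if $G$ is turn-based and $\sum_j\lambda(j)<\infty$.

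Along a play, the *counter* $m^i_t$ is the number of rounds $s<t$ with $v_s\in S_i$. For $m\in\mathbb N^k$, let
$$c(m,v)=\sum_{i:\,v\in R_i}\lambda(m^i).$$
The *cost* of round $t$ is $c_t=c(m_t,v_t)$. We put $J_T=\sum_{t<T}c_t$ and $J=J_\infty$.

**Lemma 5.** *A play with $J<\infty$ satisfies $\varphi$.*

*Proof.* If $\varphi_i$ fails, then $m^i_t$ is eventually constant, and infinitely many requests are charged the same positive price. ∎

**Definition 6 (Optimal Cost).** Let $\theta\in\mathbb N\cup\{\infty\}$ be the first time at which the play is in $W_\bigcirc$. Put
$$U_m(v)=\inf_\sigma\sup_\tau\mathbb E_v^{\sigma,\tau}[J_\theta],$$
where the counters start from $m$ instead of $0$. Let $\mathrm{opt}=\max_vU_0(v)$.

The function $U_m$ is non-increasing in $m$. It appears only in the analysis, and the controller never computes it.

### 3.2. Constructing and Composing Ledger Templates

**Definition 7 (Ledger).** The *ledger* of pair $i$ consists of the counter $m^i$ and a table $h^i:V\to[0,\infty)$, initially zero. Suppose that in round $t$ Even plays the mixed action $x_t$ and Odd plays $b_t$. The ledger is then updated by Alg. 1 with the *forecast* $\pi_t=\delta(v_t,x_t,b_t)$.

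> **Algorithm 1:** Updating the ledger of pair $i$.
>
> Update$(v_t,\pi_t)$
> 1. **if** $v_t\in R_i$ **then** $c\gets\lambda(m^i)$ **else** $c\gets0$
> 2. $h^i(v_t)\gets c+\langle\pi_t,h^i\rangle$
> 3. **if** $v_t\in S_i$ **then** $m^i\gets m^i+1$

A ledger does not know which other ledgers exist, or how many. Let $h_t=\sum_ih^i_t$ be the sum of the tables at the start of round $t$. By linearity,
$$h_{t+1}(v_t)=c_t+\langle\pi_t,h_t\rangle,\qquad h_{t+1}(w)=h_t(w)\quad\text{for } w\ne v_t.\tag{1}$$
For $h:V\to\mathbb R$, define
$$\mathrm{score}_t(x,h)=\max_{b\in B(v_t)}\langle\delta(v_t,x,b),h\rangle,\qquad \mathrm{low}_t(h)=\min_x\ \mathrm{score}_t(x,h),$$
where $x$ ranges over the mixed actions available in round $t$.

**Definition 8 (Ledger Template).** Fix a *ceiling* $N\ge0$ and a *tolerance* $\eta\ge0$. Let $\eta_t=\eta/((t+1)(t+2))$, so that $\sum_t\eta_t=\eta$. The *ledger template* of a set of pairs is the collection of their ledgers. It *permits* $x$ in round $t$ if
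$$\mathrm{score}_t(x,h_t)\le\max\{N,\mathrm{low}_t(h_t)\}+\eta_t .$$
A strategy *follows* the template if it always plays a permitted mixed action. It is *greedy* if it does so for $N=\eta=0$. Templates are *composed* by taking the union of their ledgers.

A minimizer of the score is always permitted, so there are no conflicts.

The rule is especially simple for pure strategies in turn-based games. Each ledger copies the entry of the next vertex to the current vertex and adds its charge. At a vertex of Random, it copies the expected entry. Even may take any edge to a vertex whose total entry is at most $N$ or is minimal among the successors.

**Example (continued).** Let $\lambda(j)=2^{-j}$, let Even be pure and greedy, and start at $s$. While Odd keeps choosing $o_1$, the first ledger charges less than 1 in total. A single visit to $e_2$ makes $h(e_2)\ge1$, so Even does not return there. If Odd later switches to $o_2$ for good, the price of $e_1$ stops falling. Then $h(e_1)$ grows until $e_2$ becomes the cheaper choice.

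### 3.3. The Cost of Following a Template

The analysis has two steps. First, the tables stay bounded. Second, cost that has been paid cannot disappear from the tables, in expectation. We state both steps for arbitrary initial tables and counters, as needed in Sect. 6.

**Lemma 9.** *Let $U_m:V\to[0,K]$, for $m\in\mathbb N^k$, be any family that is non-increasing in $m$. Suppose that in each round $t<T$, Even plays a permitted mixed action and*
$$c_t+\mathrm{low}_t(U_{m_{t+1}})\le U_{m_t}(v_t).\tag{2}$$
*Then $h_t\le\max\{N,\max_vh_0(v)\}+\eta+nK$ for all $t\le T$.*

*Proof.* Let $D_t=U_{m_t}-U_{m_{t+1}}\ge0$ and $\Delta_t=\sum_vD_t(v)$. Put $\gamma_0=\max\{N,\max_vh_0(v)\}$ and $\gamma_{t+1}=\gamma_t+\Delta_t+\eta_t$. We show by induction that
$$h_t\le U_{m_t}+\gamma_t .$$
This holds for $t=0$. Assume it for some $t<T$, and let $\gamma'=\gamma_t+\Delta_t-D_t(v_t)$. For $w\ne v_t$,
$$h_{t+1}(w)=h_t(w)\le U_{m_{t+1}}(w)+D_t(w)+\gamma_t\le U_{m_{t+1}}(w)+\gamma',$$
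and $\gamma'\le\gamma_{t+1}$.

The map $\mathrm{low}_t$ is monotone and commutes with adding a constant. It ignores the entry at $v_t$, since there are no self-loops. Hence $\mathrm{low}_t(h_t)\le\mathrm{low}_t(U_{m_{t+1}})+\gamma'$. The right-hand side is also at least $N$. By (1), Def. 8, and (2),
$$h_{t+1}(v_t)\le c_t+\mathrm{low}_t(U_{m_{t+1}})+\gamma'+\eta_t\le U_{m_t}(v_t)+\gamma'+\eta_t=U_{m_{t+1}}(v_t)+\gamma_{t+1}.$$
This completes the induction. The $\Delta_t$ telescope, so $\gamma_t\le\gamma_0+\eta+nK-\sum_vU_{m_t}(v)$. The claim follows. ∎

The next lemma allows the forecast to be wrong by a bounded factor. Exact forecasts are the case $p=1$.

**Lemma 10.** *Let $v_t,h_t,c_t,\pi_t$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t$ be the law of $v_{t+1}$ given $\mathcal F_t$. Let $T$ be a stopping time, $p\in(0,1]$, and $q=p^{-2}$. Suppose that $0\le h_t\le H$ for $t\le T$, and that in each round $t<T$ we have (1), $\pi_t(v_t)=0$, and $p\,\pi_t\le\mu_t\le\pi_t/p$. Then*
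$$\mathbb E[J_T]\le(1+q+\dots+q^{n-2})\,H .$$

*Proof.* Consider the multiset of the $n-1$ entries $h_t(w)$ with $w\ne v_t$. Let $M_t(s)$ be the number of these entries that exceed $s$. Put $\Omega(j)=\sum_{l=0}^{j-1}q^l$ and
$$\Lambda_t=\int_0^\infty\Omega(M_t(s))\,ds .$$
For $p=1$, this is the sum of the entries. In general, $0\le\Lambda_t\le\Omega(n-1)H$ for $t\le T$.

Let $t<T$, and write $a=h_t(v_{t+1})$, $r=\langle\pi_t,h_t\rangle$, and $M=M_t(r)$. Since $v_{t+1}\neq v_t$ almost surely, round $t$ replaces one entry $a$ of the multiset by $r+c_t$. We first move that entry from $a$ to $r$.

- If $a\le r$, the integrand grows by $q^{M_t(s)}\ge q^M$ for each $s\in[a,r)$.
- If $a>r$, the integrand falls by $q^{M_t(s)-1}\le q^{M-1}$ for each $s\in[r,a)$.

Raising the entry further by $c_t$ adds at least $c_t$. Therefore
$$\Lambda_{t+1}-\Lambda_t\ge c_t+q^{M-1}\big(q\,(r-a)^+-(a-r)^+\big).$$

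By the choice of $r$, the numbers $\langle\pi_t,(r-h_t)^+\rangle$ and $\langle\pi_t,(h_t-r)^+\rangle$ are equal. Call this number $e$. The conditional expectation of the bracket is then at least $qpe-e/p=0$. So $\mathbb E[\Lambda_{t+1}-\Lambda_t\mid\mathcal F_t]\ge c_t$ on $\{t<T\}$. Summing gives $\mathbb E[J_{T\wedge t}]\le\mathbb E[\Lambda_{T\wedge t}]\le\Omega(n-1)H$, and we let $t\to\infty$. ∎

**Theorem 11.** *For every SG and schedule, every $\sigma$ following the ledger template, and all $v$ and $\tau$,*
$$\mathbb E_v^{\sigma,\tau}[J_\theta]\le(n-1)(N+\eta+n\cdot\mathrm{opt}).$$
*In particular, a greedy strategy has $\mathbb E_v^{\sigma,\tau}[J_\theta]\le n^2\cdot\mathrm{opt}$.*

*Proof.* We may assume that $\mathrm{opt}<\infty$. Let $w\notin W_\bigcirc$, and let $m'$ be the counters obtained from $m$ by visiting $w$. Then
$$U_m(w)\ge c(m,w)+\min_x\max_b\langle\delta(w,x,b),U_{m'}\rangle.\tag{3}$$
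Indeed, take any strategy of Even from $w$, with first mixed action $x$. Odd can play a maximizing $b$. From the next vertex $w'$, he can answer the continuation of her strategy so that the remaining expected cost is at least $U_{m'}(w')$, up to an arbitrarily small error.

By (3), condition (2) holds for $t<\theta$. Lemma 9 with $K=\mathrm{opt}$ gives $h_t\le N+\eta+n\cdot\mathrm{opt}$ for $t\le\theta$. Let $\mathcal F_t$ be generated by the history up to $v_t$ together with $b_t$. Given $\mathcal F_t$, the law of $v_{t+1}$ is $\pi_t$. Lemma 10 with $p=1$ and $T=\theta$ finishes the proof. ∎

## 4. Finiteness of the Optimal Cost

Theorem 11 is useful only if $\mathrm{opt}<\infty$. We now prove this for all suitable schedules.

### 4.1. Finite-Memory Strategies

Call a history *consistent* with $\sigma$ if it has positive probability against some $\tau$.

**Lemma 12.** *Let $\sum_j\lambda(j)<\infty$, and let $\sigma$ have finite memory. Suppose that after every consistent history from $v$ that avoids $W_\bigcirc$, the continuation of $\sigma$ satisfies $\varphi$ with positive probability against every $\tau$. Then $\sup_\tau\mathbb E_v^{\sigma,\tau}[J_\theta]<\infty$.*

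*Proof.* Fixing $\sigma$ and stopping at $W_\bigcirc$ gives a finite Markov decision process for Odd. Its states are the reachable combinations of a vertex and a memory state.

Fix a pair $i$ and stop the process at $S_i$ as well. No end component of non-stopped states meets $R_i$. Otherwise, Odd could stay in it and visit all its states infinitely often, making the probability of $\varphi$ zero.

In a finite Markov decision process, the expected number of visits to states outside all end components is bounded uniformly over strategies and initial states. (Collapse the maximal end components; see [19] for these notions.) So for some constant $C_i$ and every $j$, the expected number of visits to $R_i$ before $\theta$ while $m^i=j$ is at most $C_i$. Hence $\mathbb E[J_\theta]\le\sum_iC_i\sum_j\lambda(j)$. ∎

### 4.2. Concurrent Games

In concurrent games, winning may require infinite memory [20], and Even may have to wait longer and longer for responses. We show that a rapid schedule outpaces these delays.

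We use two facts of real algebraic geometry [21]. First, a set defined by a first-order formula over semi-algebraic sets is semi-algebraic. Second, if $g\ge0$ is semi-algebraic and $g(\beta)\to0$ as $\beta\downarrow0$, then $g(\beta)\le\beta^\alpha$ for some $\alpha>0$ and all small $\beta$.

**Lemma 13.** *Let $\Phi:[0,1]^r\times[0,1]^V\to[0,1]^V$ be semi-algebraic, 1-Lipschitz in the maximum norm, and monotone in its second argument. Put $y^0(\xi)=0$ and $y^{\ell+1}(\xi)=\Phi(\xi,y^\ell(\xi))$. These iterates increase to the least fixed point $Y(\xi)$. Moreover, there is $d>0$ such that $y^\ell(\xi)\ge Y(\xi)-\varepsilon$ for all $\xi$, all $\varepsilon\in(0,\frac12]$, and all $\ell\ge\varepsilon^{-d}$.*

*Proof.* The first claim follows from monotonicity and continuity. Each $y^\ell$ is 1-Lipschitz in $\xi$, and hence so is $Y$. By Dini's theorem, the convergence is uniform.

For $\beta\in(0,1)$, the map $(1-\beta)\Phi(\xi,\cdot)$ is a monotone contraction. Let $y_\beta(\xi)$ be its fixed point. Its $\ell$-th iterate from $0$ lies between $y^\ell-\ell\beta$ and $y^\ell$. It also lies between $y_\beta-(1-\beta)^\ell$ and $y_\beta$. Thus
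$$y^\ell-\ell\beta\le y_\beta\le y^\ell+(1-\beta)^\ell .$$

It follows that $g(\beta)=\sup_\xi\|Y(\xi)-y_\beta(\xi)\|_\infty$ tends to $0$ as $\beta\downarrow 0$. The function $g$ is semi-algebraic, so $g(\beta)\le\beta^\alpha$ for small $\beta$. Then $Y-y^\ell\le\beta^\alpha+(1-\beta)^\ell$. Taking $\beta=\ell^{-1/2}$ gives the uniform bound $O(\ell^{-\alpha/2})$. ∎

For the induction below, we add terminal payoffs. Let $I$ be a set of pairs, $X\subseteq V$, and $f\in[0,1]^V$. Let $\theta_X\ge0$ be the first time in $X$. Put $\bar f=f(v_{\theta_X})$ if $\theta_X<\infty$, and $\bar f=1$ otherwise. Define
$$\mathrm{val}_{I,X}(f)(v)=\sup_\sigma\inf_\tau\mathbb E_v^{\sigma,\tau}\big[\bar f\cdot\mathbf 1[\theta_X<\infty\text{ or }\varphi_I]\big].$$
This map is monotone and 1-Lipschitz in $f$. We write $J^{I,\lambda}$ for the cost of the pairs in $I$ under the schedule $\lambda$.

**Theorem 14.** *For every SG and all $I$ and $X$, the following hold.*

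*(a) The map $\mathrm{val}_{I,X}$ is semi-algebraic.*

*(b) For every rapid $\lambda$, there is $d>0$ such that for all $f$ and $\varepsilon\in(0,\frac12]$, Even has a strategy $\sigma$ with*
$$\mathbb E_v^{\sigma,\tau}\big[\bar f\cdot\mathbf 1[J^{I,\lambda}_{\theta_X}\le\varepsilon^{-d}]\big]\ge\mathrm{val}_{I,X}(f)(v)-\varepsilon\qquad\text{for all }v,\tau.$$

*Proof.* Let $\mathrm{Pre}(y)(v)=\max_x\min_b\langle\delta(v,x,b),y\rangle$. This operator is monotone, 1-Lipschitz, and semi-algebraic. We use induction on $|I|$, for all $X$ and all rapid schedules at once.

*Base case.* For $I=\emptyset$, the cost is zero and (b) is immediate. The value is the greatest $z\in[0,1]^V$ with $z\le f$ on $X$ and $z\le\mathrm{Pre}(z)$ outside $X$. Indeed, the value satisfies these inequalities, by the argument used for (3). Conversely, given such a $z$, Even can make $z(v_{t\wedge\theta_X})$ a bounded submartingale, and its limit is at most $\bar f$. This description gives (a).

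*A candidate for the value.* Let $I\ne\emptyset$. For $i\in I$, put $X_i=X\cup R_i\cup S_i$. For $z,y\in[0,1]^V$, let $e_i(f,z,y)$ equal $f$ on $X$, $\mathrm{Pre}(z)$ on $S_i\setminus X$, and $\mathrm{Pre}(y)$ elsewhere. Put
$$\Phi_i(f,z,y)=\mathrm{val}_{I\setminus\{i\},X_i}\big(e_i(f,z,y)\big).$$
By induction, Lem. 13 applies to $\Phi_i$ with $\xi=(f,z)$. Let $y_i^\ell(f,z)$ be the iterates and $Y_i(f,z)$ their limit.

Each $Y_i$ is monotone in $z$. Hence there is a greatest $z$ with $z\le Y_i(f,z)$ for all $i\in I$. We call it $Z(f)$. The map $Z$ is semi-algebraic. We prove that $\mathrm{val}_{I,X}(f)=Z(f)$, and obtain (b) along the way.

*Upper bound.* Let $u=\mathrm{val}_{I,X}(f)$. Fix $i\in I$ and let $y=Y_i(f,u)$, so that $y=\Phi_i(f,u,y)$. It suffices to show that $u\le y$. Fix $\sigma$ and $\zeta>0$.

Odd plays in *segments*. A segment ends at its first vertex in $X_i$, which may be its initial vertex. Suppose that segment $s\ge1$ starts at $w$. Odd answers the continuation of $\sigma$ so that the expected payoff, in the game defining $\Phi_i(f,u,y)$, is at most $y(w)+\zeta2^{-s}$. If the segment ends at $v\notin X$ and $\sigma$ prescribes $x$ there, he continues as follows.

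- If $v\in R_i$, he plays $b$ with $\langle\delta(v,x,b),y\rangle\le\mathrm{Pre}(y)(v)$. A new segment starts at the next vertex.
- If $v\in S_i$, he plays $b$ with $\langle\delta(v,x,b),u\rangle\le\mathrm{Pre}(u)(v)$. From the next vertex $w'$, he holds the original expected payoff to at most $u(w')+\zeta$. No further segment starts.

If segment $s$ starts at $w$, let $\Xi_s=y(w)$. If it never starts, define $\Xi_s$ by the last segment that did:

- $\Xi_s=\mathbf 1[\varphi_{I\setminus\{i\}}]$ if that segment is infinite;
- $\Xi_s=f(v)$ if it ends at $v\in X$;
- $\Xi_s=u(w')$ if it ends in $S_i\setminus X$.

By construction, $\mathbb E[\Xi_{s+1}]\le\mathbb E[\Xi_s]+\zeta2^{-s}$. Fatou's lemma gives $\mathbb E[\liminf_s\Xi_s]\le y(v_0)+\zeta$.

If infinitely many segments start, the play avoids $X$ and violates $\varphi_i$, so its original payoff is $0$. If a segment is infinite or ends in $X$, the payoff is at most $\lim_s\Xi_s$. If a segment ends in $S_i\setminus X$, the conditional expected payoff is at most $\lim_s\Xi_s+\zeta$. So the expected payoff is at most $y(v_0)+2\zeta$. Hence $u\le Y_i(f,u)$ for every $i$, and $u\le Z(f)$.

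*Lower bound: the strategy.* Let $z=Z(f)$, and write $y_i^\ell$ for $y_i^\ell(f,z)$. Choose an exponent $d_1$ for Lem. 13 that works for all $\Phi_i$. The schedule $\sqrt\lambda$ is rapid, so we can also choose an exponent $d_2$ for (b) that works for $\sqrt\lambda$ and all $(I\setminus\{i\},X_i)$. For $j\ge1$, put
$$\varepsilon_j=\frac{\varepsilon}{4j^2},\qquad L_j=\lceil\varepsilon_j^{-d_1}\rceil,\qquad K_j=(L_j/\varepsilon_j)^{d_2}.$$
Then $y_i^{L_j}\ge Y_i(f,z)-\varepsilon_j\ge z-\varepsilon_j$ for all $i$.

Even plays in *phases* $j=1,2,\dots$, which serve the pairs of $I$ in cyclic order. Suppose that phase $j$ serves pair $i$. The phase consists of segments with a countdown $\ell=L_j,L_j-1,\dots,1$.

In the segment with countdown $\ell$, she plays the strategy given by induction for the terminal payoff $e_i(f,z,y_i^{\ell-1})$ and accuracy $\varepsilon_j/L_j$. The value of that game is $y_i^\ell$. The *local cost* of the segment is the cost of $I\setminus\{i\}$ before $X_i$ is reached, under $\sqrt\lambda$ and with counters restarted from zero. She *gives up*, and plays arbitrarily from then on, if the local cost exceeds $K_j$. Otherwise, if the segment ends at $v$, she continues as follows.

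- If $v\in X$, the construction stops.
- If $v\in S_i\setminus X$, she plays a mixed action attaining $\mathrm{Pre}(z)(v)$. Phase $j+1$ starts at the next vertex.
- If $v\in R_i\setminus X$, she plays a mixed action attaining $\mathrm{Pre}(y_i^{\ell-1})(v)$. If $\ell>1$, a segment with countdown $\ell-1$ starts at the next vertex. If $\ell=1$, she gives up.

*Lower bound: the payoff.* Number all segments consecutively. If segment $s$ starts at $w$ with pair $i$ and countdown $\ell$, let $\Xi_s=y_i^\ell(w)$. If it never starts, let $\Xi_s=0$ if she gave up, and $\Xi_s=\bar f$ otherwise.

We have $\Xi_1\ge z(v_0)-\varepsilon_1$. Condition on the history at the start of a segment $s$ in phase $j$. The induction hypothesis and the three rules (with $y_i^0=0$) give
$$\mathbb E\big[\Xi_{s+1}+\varepsilon_{j+1}\mathbf 1[\text{segment }s+1\text{ opens phase }j+1]\ \big|\ \text{history}\big]\ge\Xi_s-\varepsilon_j/L_j .$$
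Phase $j$ has at most $L_j$ segments. So on every play, the error terms sum to at most $\sum_j2\varepsilon_j\le\varepsilon$. Hence $\mathbb E[\Xi_s]\ge z(v_0)-\varepsilon$ for all $s$.

If infinitely many segments start, then $\bar f=1$. So in all cases $\limsup_s\Xi_s\le\bar f\cdot\mathbf 1[\text{she never gives up}]$. The reverse Fatou lemma yields
$$\mathbb E\big[\bar f\cdot\mathbf 1[\text{she never gives up}]\big]\ge z(v_0)-\varepsilon.\tag{4}$$

*Lower bound: the cost.* Suppose that she never gives up. When phase $j$ starts, every counter of $I$ is at least $r_j=\lfloor(j-1)/|I|\rfloor$. Since $\lambda$ is non-increasing, $\lambda(r+r')\le\sqrt{\lambda(r)}\sqrt{\lambda(r')}$ for all $r,r'$. The pair being served is not requested before the last vertex of a segment. So each segment of phase $j$, including its last vertex, costs at most $(K_j+k)\sqrt{\lambda(r_j)}$. Thus
$$J^{I,\lambda}_{\theta_X}\le\sum_{j\ge1}L_j(K_j+k)\sqrt{\lambda(r_j)} .$$
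The factor $L_j(K_j+k)$ is bounded by a fixed polynomial in $j/\varepsilon$, and $\sqrt\lambda$ is rapid. As $\varepsilon\le\frac12$, the sum is at most $\varepsilon^{-d}$ for some $d$ independent of $f$ and $\varepsilon$.

Together with (4), this proves the inequality in (b) with $Z(f)$ in place of the value. By Lem. 5, it also gives $\mathrm{val}_{I,X}(f)\ge Z(f)$. So the value equals $Z(f)$, and both (a) and (b) hold. ∎

**Theorem 15.** *If $\lambda$ is suitable for $G$, then $\mathrm{opt}<\infty$.*

*Proof.* If $G$ is turn-based and $\lambda$ is summable, apply Lem. 12 to the strategy of Lem. 3.

Now let $\lambda$ be rapid. If $W_\bigcirc=V$, then $\mathrm{opt}=0$. Otherwise, let $2\rho$ be the least positive value of a vertex. Theorem 14(b) with $X=\emptyset$ and $\varepsilon=\rho$ gives $\sigma$ and $K$ such that $\Pr_v^{\sigma,\tau}[J\le K]\ge\rho$ for all $v\notin W_\bigcirc$ and all $\tau$.

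Even plays $\sigma$ in attempts. She starts $\sigma$ afresh at the next vertex whenever the cost of the current attempt, computed with counters restarted from zero, exceeds $K$. The true counters are at least as large, so an attempt truly costs at most $K+k$. An attempt that starts outside $W_\bigcirc$ is the last one with conditional probability at least $\rho$. Hence $\mathrm{opt}\le(K+k)/\rho$. ∎

## 5. Winning with Composed Templates

We can now prove the main result. In this section, $N$ and $\eta$ are arbitrary.

**Theorem 16.** *Let $G$ be an SG, let $\varphi$ be a finite conjunction of parity objectives on $G$, and let $\lambda$ be suitable. If $\sigma$ follows the composition of their ledger templates, then for all $v$ and $\tau$,*
$$\Pr\nolimits_v^{\sigma,\tau}[\varphi\vee\mathsf F\,W_\bigcirc]=1 .$$
*In particular, if all vertices have positive value, then $\sigma$ is almost-sure winning from every vertex.*

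*Proof.* By Thms. 11 and 15, $J_\theta$ is almost surely finite. On a play that never visits $W_\bigcirc$, we have $J=J_\theta$, and Lem. 5 applies. ∎

### 5.1. Almost-Sure Winning and Optimal Templates

It remains to deal with $W_\bigcirc$. Let $P$ be a set of *prohibited* actions of Even that leaves her an action at every vertex. Write $G\setminus P$ for the game without these actions. The *ledger template with $P$* is the ledger template of $G\setminus P$. Algorithm 1 is unchanged, and only the final choice of an action refers to $P$. We use two such sets, the second for turn-based games:
$$P_{\mathrm{as}}=\{(v,a):v\in W_\square\text{ and }\delta(v,a,b)(W_\square)<1\text{ for some }b\},$$
$$P_{\mathrm{opt}}=\{\text{edges }(v,w)\text{ of Even}:\mathrm{val}(w)<\mathrm{val}(v)\}.$$
The reduction of optimality to an almost-sure statement in part (b) below is standard; see [4, 18].

**Theorem 17.** *Let $\lambda$ be suitable for $G$.*

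*(a) Every strategy following the ledger template with $P_{\mathrm{as}}$ is almost-sure winning from all of $W_\square$.*

*(b) If $G$ is turn-based, every strategy following the ledger template with $P_{\mathrm{opt}}$ is optimal from every vertex.*

*Proof.* (a) An almost-sure winning strategy remains so after each consistent history, since otherwise Odd could aim for that history and then spoil. It therefore stays in $W_\square$ and avoids $P_{\mathrm{as}}$. Hence $P_{\mathrm{as}}$ leaves an action everywhere, and the vertices of $W_\square$ have value 1 in $G\setminus P_{\mathrm{as}}$. Plays of that game cannot leave $W_\square$. Apply Thm. 16 to it.

(b) The strategy $\sigma^*$ of Lem. 3 avoids $P_{\mathrm{opt}}$. So $G\setminus P_{\mathrm{opt}}$ is a game with the same values as $G$. In it, no move of either player decreases the value, and moves of Random preserve it in expectation. Thus $\mathrm{val}(v_t)$ is a submartingale under all strategies, and
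$$\mathrm{val}(v_0)\le\mathbb E[\mathrm{val}(v_{t\wedge\theta})]\le\Pr[\theta>t].$$
By Thm. 16, $\Pr[\varphi]\ge\Pr[\theta=\infty]\ge\mathrm{val}(v_0)$. ∎

### 5.2. Positive Winning and Restarts

Restarts have been used to enforce $\omega$-regular properties of Markov chains [22]. With ledgers, restarting only finitely often is one more objective.

Fix $v_0\in V$. The game $G^\circlearrowleft$ has a new vertex $\bot$ that leads to $v_0$. At every vertex of $V$, Even has a new action that leads to $\bot$. We add the pair $(\{\bot\},\emptyset)$.

**Theorem 18.** *Let $\lambda$ be rapid, and start at $v_0$. If $\mathrm{val}(v_0)>0$ in $G$, then every strategy following the ledger template of $G^\circlearrowleft$, with no prohibited actions, almost surely satisfies $\varphi$ and restarts finitely often. The expected number of restarts is bounded uniformly over $\tau$. If $\mathrm{val}(v_0)=0$, no strategy in $G^\circlearrowleft$ is almost-sure winning.*

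*Proof.* Even can restart once and then play in $G$. So every vertex of $G^\circlearrowleft$ has value at least $\mathrm{val}(v_0)$. If this is positive, Thm. 16 applies. Each restart costs $\lambda(0)$, so Thms. 11 and 15 bound their expected number.

Now let $\mathrm{val}(v_0)=0$, and fix $\sigma$. In the $j$-th attempt, condition each mixed action of $\sigma$ on not restarting, choosing arbitrarily where this is undefined. This gives a strategy in $G$ under which every restart-free history is at least as likely. Odd answers it so that $\varphi$ has probability at most $4^{-j}$. The probability that some attempt is the last one and satisfies $\varphi$ is then at most $1/3$. ∎

### 5.3. Safety Cannot Be Composed by Addition

Computing $W_\square$ is coNP-hard already for two parity objectives in deterministic turn-based games [23]. There is also an obstacle that does not depend on computing power.

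**Proposition 19.** *There are a one-player game, a vertex $v_0$, and Büchi objectives $\psi_0,\psi_1,\chi_0,\chi_1$ such that each $\psi_i\wedge\chi_j$ is winnable from $v_0$ and the following holds. However each objective assigns real scores to the edges leaving $v_0$, there are $i,j$ such that some edge minimizing the sum of the scores of $\psi_i$ and $\chi_j$ leads to a vertex of value zero for $\psi_i\wedge\chi_j$.*

*Proof.* From $v_0$, Even moves to $u$ or $u'$. From $u$ she enters one of two absorbing cycles $C_{00},C_{11}$, and from $u'$ one of $C_{01},C_{10}$. Let $\psi_i=\mathsf{GF}(C_{i0}\cup C_{i1})$ and $\chi_j=\mathsf{GF}(C_{0j}\cup C_{1j})$. To win $\psi_i\wedge\chi_j$, she must choose $u$ exactly when $i=j$.

Let $\alpha_i$ and $\beta_j$ be the score of $u$ minus the score of $u'$ under $\psi_i$ and $\chi_j$, respectively. If all minimizers were winning, then $\alpha_0+\beta_0$ and $\alpha_1+\beta_1$ would be negative, while $\alpha_0+\beta_1$ and $\alpha_1+\beta_0$ would be positive. The two totals are equal, a contradiction. ∎

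## 6. Permissiveness and Resilience

### 6.1. Permissiveness and Sizes of Ledger Templates

A ledger template can supervise an existing controller by overriding it only when its proposal is not permitted. With a high ceiling, a correct finite-memory controller is unlikely ever to be overridden.

**Proposition 20.** *Let $\sum_j\lambda(j)<\infty$, and let $\sigma$ be a finite-memory strategy that is almost-sure winning from $v$. There is a constant $C$ such that, for all $N>0$ and $\tau$, the probability that $\sigma$ ever plays a non-permitted mixed action from $v$ is at most $C/N$. This holds with or without $P_{\mathrm{as}}$.*

*Proof.* By (1), $\max_w h_{t+1}(w)\le\max_w h_t(w)+c_t$, and so $h_t\le J$. If $J\le N$, all scores are therefore at most $N$ throughout the play. As in Thm. 17(a), $\sigma$ avoids $P_{\mathrm{as}}$ and $W_\bigcirc$, and it satisfies the hypothesis of Lem. 12. Apply Markov's inequality to $J$. ∎

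For turn-based games and $\eta>0$, a randomized strategy can be extracted through edge weights, in the style of [2]. The weights of different objectives are multiplied.

> **Algorithm 2:** Extracting a strategy in round $t$, at a vertex of Even.
>
> 1. Set $\beta_t\gets(\ln n)/\eta_t$.
> 2. Ledger $i$ gives each non-prohibited edge $(v_t,w)$ the weight $\exp(-\beta_th^i_t(w))$.
> 3. Choose an edge with probability proportional to the product of its weights.

**Proposition 21.** *Algorithm 2 follows the template. With $P_{\mathrm{as}}$ and a suitable schedule, it is almost-sure winning from each $v\in W_\square$, and every history from $v$ that is consistent with some almost-sure winning strategy is consistent with it.*

*Proof.* Let $Q=\sum_w\exp(-\beta_th_t(w))$, where $w$ ranges over the non-prohibited successors. The entropy of $x_t$ equals $\beta_t\langle x_t,h_t\rangle+\ln Q$ and is at most $\ln n$. Since $\ln Q\ge-\beta_t\,\mathrm{low}_t(h_t)$, we get $\langle x_t,h_t\rangle\le\mathrm{low}_t(h_t)+\eta_t$.

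So Thm. 17(a) applies. Every edge outside $P_{\mathrm{as}}$ receives positive probability, and almost-sure winning strategies use no other edges. ∎

Exact arithmetic is unnecessary in the ledgers. Suppose that in round $t$ each ledger rounds its new entry up to a multiple of $2^{-\lceil2\log_2(t+2)\rceil}$. The errors of one ledger sum to less than 1. So Lem. 9 holds with $\eta+k$ in place of $\eta$. Lemma 10 still holds, because rounding up only increases $\Lambda_{t+1}$. Hence Thms. 16–18 remain true.

After $t$ rounds, the entries of a ledger are at most $t+1$. It therefore consists of $n+1$ numbers of $O(\log t)$ bits. An update reads only entries of successors of the current vertex.

### 6.2. Runtime Changes, Faults, and Model Errors

Lemmas 9 and 10 allow arbitrary initial ledgers, and the controller never refers to $U_m$. As a result, one controller is correct under many conditions without being told which of them holds.

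A *fault model* $\mathcal A$ gives each vertex $v$ a non-empty family $\mathcal A(v)$ of non-empty subsets of $A(v)$. In the game $G_{\mathcal A}$, Odd first moves from $v$ to a new vertex $(v,A')$ with $A'\in\mathcal A(v)$. This vertex is neither a request nor a response. The round of $v$ is played there, with Even restricted to $A'$. If $G$ is turn-based, so is $G_{\mathcal A}$.

Now consider an arbitrary random evolution of the system, in which the ledgers always hold finite non-negative numbers. Let $\mathcal F_t$ contain everything determined in round $t$ before Even's action is sampled from $x_t$ and the successor is drawn. Let $\mu_t$ be the true law of $v_{t+1}$ given $\mathcal F_t$.

**Definition 22 (Conforming Round).** Fix an SG $G$, a set $I$ of pairs, a fault model $\mathcal A$, and $p\in(0,1]$. Round $t$ *conforms* to $(G,I,\mathcal A,p)$ if all of the following hold.

1. The vertex $v_t\in V$ has positive value for $\varphi_I$ in $G_{\mathcal A}$.
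2. The set of actions currently available, which Even sees, belongs to $\mathcal A(v_t)$.
3. The active ledgers are those of $I$, and they change only by Alg. 1. Even plays a permitted mixed action over the available actions. Scores and forecasts are computed from $G$.
4. We have $p\,\pi_t\le\mu_t\le\pi_t/p$.

**Theorem 23.** *Let $\lambda$ be suitable for $G$. Almost surely, if all but finitely many rounds conform to $(G,I,\mathcal A,p)$, then the play satisfies $\varphi_I$.*

*Proof.* Let $U_m$ be the optimal cost in $G_{\mathcal A}$ for the pairs in $I$. It is bounded by Thm. 15. Consider a conforming round with available set $A'$. Both $v_t$ and $(v_t,A')$ have positive value, because Odd can move from the first to the second. Applying (3) at these two vertices gives
$$U_{m_t}(v_t)\ge c_t+U_{m_{t+1}}(v_t,A')\ge c_t+\mathrm{low}_t(U_{m_{t+1}}).$$
So the restrictions of the $U_m$ to $V$ satisfy (2).

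Fix $t_0$, and let $T$ be the first non-conforming round from $t_0$ on. This is a stopping time. Apply Lem. 9 from round $t_0$, and then Lem. 10 conditionally on $\mathcal F_{t_0}$. They show that $\sum_{t_0\le t<T}c_t$ is almost surely finite. On $\{T=\infty\}$, this implies $\varphi_I$ as in Lem. 5. Take the union over $t_0$. ∎

The theorem covers the following situations, each subject to condition 1.

- **Changing requirements.** Objectives may be added or removed finitely often. The other ledgers are left as they are.
- **Faults.** Actions may fail permanently or intermittently. The controller does not use $\mathcal A$. There are finitely many fault models for $G$, so the guarantee holds for all of them simultaneously.
- **Model errors.** The forecasts may come from any transition function with the correct supports. Condition 4 then holds for some $p$.
- **Unknown turn-based games.** At a vertex of Random, forecast uniformly over the successors observed there so far, skipping the update at the first visit. Almost surely, these sets are eventually complete at all vertices still being visited. From then on, the forecasts are those of the true graph with uniform probabilities, and condition 4 holds. In turn-based games, $W_\bigcirc$ depends only on the graph and the owners of its vertices [24].

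In the last case, the conclusion of Thm. 16 holds for a controller that sees only the current vertex, its owner and priorities, and her own out-going edges.

## 7. Conclusion

We showed that parity objectives on a common finite stochastic game need joint treatment only for safety. Their liveness requirements can be handled by independent ledgers whose tables are added. The resulting templates never conflict. With jointly computed prohibited actions, they are complete for almost-sure winning, and optimal in turn-based games. With restarts from a vertex of positive value, they need no game solving at all.

Several questions remain. Unbounded memory is unavoidable in concurrent games [20], but we do not know whether ledgers with polynomially many bits suffice for turn-based games. We also do not know whether the factor $n^2$ in Thm. 11 is tight. Finally, the method has not been implemented. A quickly decreasing schedule can delay responses for a long time, so the choice of schedule deserves experimental study.
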